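# A Gap Theorem for the Effective Dimension of Translation-Invariant Variational Circuits on Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Chakrabarti and Wu bound the over-parameterization threshold of a variational quantum eigensolver (VQE) in terms of the effective dimension $d_{\rm eff}$, the dimension of the smallest invariant subspace containing the input. They propose looking for physical ansätze in which $d_{\rm eff}$ is polynomial. We study this proposal for translation-invariant ansätze on a $D$-dimensional torus of $N$ sites, with a uniform product input and generators that are each a sum of commuting finite-range terms. There are only two possibilities. Either $d_{\rm eff}=\Theta(N^k)$ for an integer $k$ and a constant number of layers approximates every reachable state arbitrarily well, or $d_{\rm eff}\ge\exp(\Omega(N^{1/(D+1)}))$. Two-generator examples, whose invariant subspaces are reducible, show that the exponent is optimal for $D=1,2$. If the ansatz acts as the full special unitary group on its invariant subspace, as their bound assumes, and $d_{\rm eff}\ge2$, then the second case holds. Their partially-trainable circuit then needs $\exp(\Omega(N^{1/(D+1)}))$ parameters. We also prove a lower bound on $d_{\rm eff}$ that replaces translation invariance by a condition on correlations.

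## 1 Introduction

A VQE prepares a state with a parameterized circuit and tunes the parameters to lower its energy. The optimization is non-convex, and a common remedy is to add parameters. You, Chakrabarti and Wu [1] analyze this remedy for circuits that interleave trained rotations with frozen random layers. Their sufficient number of parameters is polynomial in the Hilbert space dimension, and so exponential in the number of qubits.

They also offer a way around this cost. If the circuit confines the input to a subspace $V$ and acts on it as $SU(V)$, their threshold becomes polynomial in $d_{\rm eff}=\dim V$ and in a spectral ratio on $V$ [1, Corollary 5.4]. They compute $d_{\rm eff}$ for spin models with up to ten qubits and find it far below the full dimension. They suggest that structured ansätze for physical problems might have polynomial $d_{\rm eff}$ and so give efficient quantum algorithms [1, Section 1.4].

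Polynomial examples exist. Rotating all qubits together gives $d_{\rm eff}=N+1$, and moving one excitation along a chain gives $d_{\rm eff}=N$. The first creates no correlations, and the second starts from an input that is not uniform. We ask how large $d_{\rm eff}$ must be when correlations can spread throughout the system.

### 1.1 Contributions

Throughout, the input is a product state and each generator is a sum of commuting, geometrically local terms. Different generators need not commute. The Ising, Heisenberg and Kitaev generators in [1] have this form.

1. *Correlations in many places force a large effective dimension.* If $\ell$ layers can create correlations of range $s$ at $n$ places, separated by a large enough multiple of $\ell$, then $d_{\rm eff}\ge\binom{n+\lfloor cs\rfloor}{n}$. The constants depend only on the light-cone speed (Section 3).

2. *Translation invariance gives a gap.* A uniform design on a uniform input either collapses to constant depth or has at least stretched-exponential effective dimension (Section 4).

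3. *The exponent of the gap is optimal in one and two dimensions.* Within this class, growth strictly between polynomial and exponential does occur (Section 5).

4. *The ansatz-dependent threshold of [1] cannot be made polynomial in this class.* Under its controllability hypothesis, every nontrivial family needs stretched-exponentially many parameters (Section 6).

### 1.2 The gap in the effective dimension

**Theorem 1.1 (Informal; see Theorems 4.4 and 5.1).** *Fix a translation-invariant design of the above kind, with a uniform product input on $D$-dimensional tori of $N$ sites. Exactly one of the following holds for large $N$.*

- *$d_{\rm eff}=\Theta(N^k)$ for an integer $k\ge0$, and the states of some fixed depth are dense, up to phase, in the set of all reachable states.*
- *$d_{\rm eff}\ge\exp(\Omega(N^{1/(D+1)}))$.*

*For $D=1,2$ there are designs with $d_{\rm eff}=\exp(N^{1/(D+1)+o(1)})$.*

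In the first case, connected correlations vanish exactly beyond a fixed distance. A design that can create any correlation, however weak, at unbounded distances therefore falls in the second case.

**Overview of techniques.**

- **Tangent directions.** The closure of the set of $\ell$-layer states is an irreducible variety. Its dimension grows with each layer until it stops for good. By locality, this dimension is the same on all tori of side at least a constant times $\ell$.
- **Repeated excitation.** Each tangent direction comes from an operator that preserves $V$ and is a sum of terms of range $O(\ell)$. Products of up to $\Omega(N/\ell^D)$ such operators give independent vectors, as bosonic creation operators would. Balancing $\ell$ against $N/\ell^D$ gives the exponent.
- **Matching examples.** A product input can cut the lattice into wires in superposition, with a clock on each wire. Wires with equal running times stay in identical clock states, so they contribute only a symmetric power. A reversible counter makes all wires of comparable length run for exactly the same time.

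### 1.3 Consequences for over-parameterization

In the first case of Theorem 1.1, take any translation-invariant finite-range problem Hamiltonian. The infimum of the energy per site over circuits of all depths is the same on every large torus. It can therefore be found classically on one torus of fixed size.

Full controllability on $V$, with $d_{\rm eff}\ge2$, forces the second case. The partially-trainable circuit then needs $\exp(\Omega(N^{1/(D+1)}))$ parameters to exceed fidelity $1/2$ with any given target in $V$ (Corollary 6.1). Without controllability, we do not claim that a large $d_{\rm eff}$ makes training hard.

### 1.4 Future work

Our examples have reducible $V$. We do not know whether irreducibility improves the second case to $2^{\Omega(N)}$ on a chain. For $D\ge3$ we only place the optimal exponent between $1/(D+1)$ and $1/D$. Generators whose own terms do not commute are not covered.

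### 1.5 Related work

Larocca et al. [2] define over-parameterization through saturation of the Fisher information rank and bound that rank by the dimension of the dynamical Lie algebra. A recent report [3] announces a smaller polynomial threshold for the circuit of [1], for generators with flat spectrum. Yamanaka et al. [4] compute invariant subspaces for lattice gauge theory ansätze numerically, and find full controllability in three of five families. Tsvelikhovskiy [5] studies the same subspaces, together with reachability and synthesis depth. We know of no earlier dichotomy for the growth of $d_{\rm eff}$.

The closest structural result is the classification by Wiersema et al. [6] of Lie algebras generated by individual two-site Pauli strings. We allow any fixed local dimension and range, and angles shared between sites. Cerezo et al. [7] give evidence that the polynomial subspaces behind trainability often allow classical simulation. Theorem 1.1 proves a statement of this type for our class. Invariant subspaces generated by product states also appear in Hilbert space fragmentation [8].

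Several ingredients are borrowed. Dimension growth is a classical argument for algebraic groups [9, §7.5], and dimension counts are applied to circuit complexity in [10, 11]. Lemma 3.1 is an exact finite-size counterpart of the bosonic behavior of extensive fluctuations [12]. The examples use Feynman's clock [13], translation-invariant counters [14], machines confined to segments [15], and superpositions of frozen disorder [16].

## 2 Preliminaries

### 2.1 Local designs and effective dimension

Let $\Lambda$ be a metric space of $N$ sites, each carrying $\mathbb C^q$. The input is a product $\Phi=\bigotimes_x\phi_x$ of unit vectors. For $S\subseteq\Lambda$, write $\Phi_S$ for its factor on $S$, and $S^{+t}$ for the set of sites within distance $t$ of $S$.

**Definition 2.1 (Local design).** A *design* is a list of generators $H^{(1)},\dots,H^{(K)}$, each a sum of mutually commuting Hermitian terms. A *gate* is an operator $e^{-i\theta H^{(k)}}$. A *layer* applies one gate for each generator, in a fixed order. The product of $\ell$ layers is $U_\ell(\theta)$, where $\theta\in\mathbb R^{K\ell}$.

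The design has *speed* $v$ if every term is supported on a set of diameter at most $v$, and conjugation by any layer or its inverse takes operators supported on $S$ to operators supported on $S^{+v}$.

If all terms have diameter at most $\delta$, then $v=K\delta$ works, because the terms of a gate that miss $S$ cancel. Angles may be zero, so every product of gates is a product of layers.

**Definition 2.2 (Effective dimension).** The *reachable states* are the vectors $U_\ell(\theta)\Phi$ with $\ell\ge0$. Their span $V$ is the smallest subspace that contains $\Phi$ and is invariant under the generators. We set $d_{\rm eff}=\dim V$.

This is the quantity in [1, Corollary 1.2 and Section 5.2]. Their notion of compatibility also requires $V$ to be irreducible and to contain the ground state. Our lower bounds on $d_{\rm eff}$ need neither condition.

**Definition 2.3 (Translation-invariant family).** Fix a unit vector $|0\rangle\in\mathbb C^q$ and Hermitian operators $h^{(1)},\dots,h^{(K)}$ supported in $\{-\rho,\dots,\rho\}^D$, with $\rho\ge1$. Assume that each $h^{(k)}$ commutes with all its translates $h^{(k)}_x$. On the torus $(\mathbb Z/L)^D$, with the $\ell_\infty$ metric and $L>4\rho$, put

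$$N=L^D,\qquad \Phi_L=|0\rangle^{\otimes N},\qquad H^{(k)}=\sum_x h^{(k)}_x .$$

We use the speed $v=2K\rho$. Constants may depend on the family, but not on $L$.

A site may be a whole unit cell. This covers brickwork circuits and periodic inputs such as products of singlets.

### 2.2 Algebraic preliminaries

**Lemma 2.4 (Integer spectra).** *Each generator $H$ can be replaced by commuting generators $G_1,\dots,G_s$ whose terms have integer eigenvalues, with $\{e^{-itH}\}$ dense in $\{e^{-i\sum_b t_bG_b}\}$. This preserves $V$, the speed, and the closure of the set of $\ell$-layer unitaries. It takes translation-invariant families to translation-invariant families.*

The proof is in Appendix A. In the lemmas of Sections 3 and 4, we assume that this replacement has been made.

The entries of $U_\ell(\theta)^{\pm1}$ are then Laurent polynomials in $z_j=e^{-i\theta_j}$, and we may allow complex angles. The support bounds extend to them by analytic continuation. We use three standard facts [9].

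- **(F1)** Let $Y$ be the Zariski closure of the image of a morphism from $(\mathbb C^*)^p$ to a variety. Then $Y$ is irreducible, the image contains a nonempty open subset of $Y$, and $\dim Y$ is the maximal rank of the differential.
- **(F2)** A proper closed subset of an irreducible variety has smaller dimension.
- **(F3)** A nonzero Laurent polynomial is nonzero for almost all real $\theta$. So real angles give the same closure $Y$, and almost all of them give maximal rank.

Write $U_\ell=g_p\cdots g_1$, where $p=K\ell$ and $g_j=e^{-i\theta_jH_j}$. Then

$$\partial_jU_\ell=-iU_\ell X_j,\qquad X_j(\theta)=(g_{j-1}\cdots g_1)^{-1}H_j\,(g_{j-1}\cdots g_1).\tag{2.1}$$

Each $X_j$ preserves $V$ and is a sum of terms of diameter at most $v+2v\ell\le3v\ell$.

## 3 A lower bound from locality

This section assumes no symmetry.

**Notation and definitions.** Two sites are *correlated* in a state if their joint reduced state is not a product. For $\Omega\subseteq\Lambda$, define the projector

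$$P_\Omega=\big(I-|\Phi_\Omega\rangle\langle\Phi_\Omega|\big)\otimes|\Phi_{\Omega^c}\rangle\langle\Phi_{\Omega^c}| .$$

**Main elements of the theory.** The first lemma turns directions visible in many distant regions into independent vectors. The second supplies such directions.

**Lemma 3.1 (Independent excitations).** *Let $X_1,\dots,X_p$ preserve $V$, each being a sum of terms of diameter at most $R$. Let $\Omega_1,\dots,\Omega_n$ be at pairwise distance greater than $2R$. Suppose that for every $i$ the vectors $P_{\Omega_i}X_j\Phi$, $j\le p$, span at least $r$ complex dimensions. Then $\dim V\ge\binom{n+r}{n}$.*

**Lemma 3.2 (Correlations give directions).** *Suppose $\operatorname{dist}(x,y)>4vr$, and $x,y$ are correlated in some $\ell$-layer state. Put $\Omega=\{x,y\}^{+2v\ell}$. For almost every real $\theta$, the vectors $P_\Omega X_j(\theta)\Phi$ span at least $r$ complex dimensions.*

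**Theorem 3.3.** *Consider a design of speed $v$ on a product input, and integers $n,r,\ell\ge1$. Let $\{x_i,y_i\}$, $i\le n$, be pairs of sites with $\operatorname{dist}(x_i,y_i)>4vr$, different pairs being more than $10v\ell$ apart. If each pair is correlated in some $\ell$-layer state, then*

$$d_{\rm eff}\ge\binom{n+r}{n}.$$

### 3.1 Proof of Lemma 3.1

Replace the operators by $r$ generic linear combinations, again called $X_1,\dots,X_r$. For every $i$, the vectors $P_{\Omega_i}X_1\Phi,\dots,P_{\Omega_i}X_r\Phi$ are now independent. So there are vectors $\eta_{i,j}$ on $\Omega_i$, orthogonal to $\Phi_{\Omega_i}$, with

$$\langle\eta_{i,j}\otimes\Phi_{\Omega_i^c}|X_k|\Phi\rangle=\delta_{jk}.\tag{3.1}$$

Only terms of $X_k$ that meet $\Omega_i$ contribute to (3.1).

For a nondecreasing sequence $J=(j_1,\dots,j_t)$ in $\{1,\dots,r\}$ with $0\le t\le n$, define

$$\xi_J=X_{j_1}\cdots X_{j_t}\Phi\in V,\qquad \eta_J=\eta_{1,j_1}\otimes\cdots\otimes\eta_{t,j_t}\otimes\Phi_{\rm rest}.$$

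There are $\binom{n+r}{n}$ such sequences. Let $J'$ have length $t'\le t$, and expand $\langle\eta_J|\xi_{J'}\rangle$ into products of $t'$ local terms. Each term meets at most one region. A product that misses one of $\Omega_1,\dots,\Omega_t$ contributes zero, since $\eta_{i,j}\perp\Phi_{\Omega_i}$. So the inner product vanishes when $t'<t$.

If $t'=t$, a contributing product has exactly one term meeting each of these regions. Since the regions are more than $2R$ apart, these terms have disjoint supports and the matrix element factorizes. Summing with (3.1) gives

$$\langle\eta_J|\xi_{J'}\rangle=\sum_{\pi\in S_t}\prod_{i=1}^t\delta_{j_i,\,j'_{\pi(i)}} .$$

This is positive if $J=J'$ and zero otherwise.

Given a nontrivial relation $\sum c_{J'}\xi_{J'}=0$, take a longest $J$ with $c_J\ne0$ and pair the relation with $\eta_J$. This gives $c_J=0$, a contradiction. ∎

### 3.2 Proof of Lemma 3.2

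Let $m\le\ell$ be the least number of layers that can correlate $x$ and $y$. The input is a product, so the balls of radius $vm$ around $x$ and $y$ must meet. Hence $m>2r$.

Put $S=\{x,y\}^{+v\ell}$. Let $Y_j$ be the Zariski closure of the set of reduced states on $S$ of $j$-layer states. The $Y_j$ are nested, and irreducible by (F1) and (F3).

We claim that $Y_j\ne Y_{j+1}$ for $j<m$. Choose an $m$-layer circuit, and observables $A$ at $x$ and $B$ at $y$, with nonzero connected correlation. Write the circuit as $W_2W_1$, where $W_1$ consists of the first $j+1$ layers. The operators $A'=W_2^\dagger AW_2$ and $B'=W_2^\dagger BW_2$ are supported in $S$. Consider the polynomial

$$f(\sigma)=\operatorname{tr}(\sigma A'B')-\operatorname{tr}(\sigma A')\operatorname{tr}(\sigma B').$$

It vanishes on $Y_j$, because $j$ layers followed by $W_2$ make only $m-1$ layers. It does not vanish on the reduced state of $W_1\Phi$. This proves the claim, and (F2) gives $\dim Y_\ell\ge m$.

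Let $\sigma(\theta)$ be the reduced state of $U_\ell(\theta)\Phi$ on $S$. For almost every real $\theta$, the matrices $\partial_j\sigma$ span at least $m$ dimensions. Fix such a $\theta$. Let $c$ be a real direction and put $X=\sum c_jX_j$.

Let $O$ be an observable on $S$, shifted by a scalar so that $\operatorname{tr}(\sigma O)=0$. Then $O'=U_\ell^\dagger OU_\ell$ is supported in $\Omega$, and $O'\Phi=P_\Omega O'\Phi$. By (2.1),

$$\operatorname{tr}(O\,\partial_c\sigma)=i\langle\Phi|[X,O']|\Phi\rangle=-2\operatorname{Im}\langle P_\Omega X\Phi|O'\Phi\rangle .$$

Since also $\operatorname{tr}\partial_c\sigma=0$, the matrix $\partial_c\sigma$ is a real-linear function of $P_\Omega X\Phi$. The vectors $P_\Omega X_j\Phi$ therefore span at least $m>2r$ real dimensions, and so at least $r$ complex dimensions. ∎

### 3.3 Proof of Theorem 3.3

The replacement in Lemma 2.4 preserves the hypotheses. Choose one $\theta$ at which Lemma 3.2 holds for all $n$ pairs. The regions $\{x_i,y_i\}^{+2v\ell}$ are more than $6v\ell$ apart. Apply Lemma 3.1 with $R=3v\ell$. ∎

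**Remark.** The bound is optimal up to a constant factor in $r$. Take $n$ distant chains of $s$ qubits, each with one excitation at its left end. Use two shared generators, which hop on the even and odd bonds. A generic $s$-layer circuit correlates the ends of each chain. All chains stay in the same state, so $d_{\rm eff}\le\binom{n+s-1}{n}$.

## 4 A gap theorem for translation-invariant families

Fix a translation-invariant family. Let $Y_\ell(L)$ be the Zariski closure of the rays $[U_\ell(\theta)\Phi_L]$ in projective space.

**Main elements of the theory.** We first show that the dimension of $Y_\ell(L)$ does not depend on $L$ when $L$ is large.

**Lemma 4.1 (Independence of system size).** *Let $\ell\ge1$ and $\theta,\theta',c\in\mathbb C^{K\ell}$, and put $X=\sum c_jX_j(\theta)$. Each of the following statements holds for all $L\ge20v\ell$ or for none:*

1. *$X\Phi_L\in\mathbb C\Phi_L$;*
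2. *$[U_\ell(\theta)\Phi_L]=[U_\ell(\theta')\Phi_L]$.*

*For such $L$ and any ball $B$ of radius $2v\ell$, statement 1 is equivalent to $P_BX\Phi_L=0$.*

By (2.1), statement 1 describes the kernel of the differential of $\theta\mapsto[U_\ell(\theta)\Phi_L]$. Thus

$$r(\ell):=\dim Y_\ell(L)\qquad(L\ge20v\ell)$$

is well defined. It is nondecreasing, with $r(0)=0$.

**Lemma 4.2 (From rank to effective dimension).** *If $\ell\ge1$ and $L\ge20v\ell$, then*

$$d_{\rm eff}\ge\binom{n+r(\ell)}{n},\qquad n=\Big\lfloor\frac{L}{11v\ell}\Big\rfloor^D .$$

**Lemma 4.3 (Saturation).** *Suppose $r(m+1)=r(m)=k$, and let $L\ge L_0:=20v(m+1)$. Then all reachable rays lie in $Y_m(L)$, and $d_{\rm eff}=\Theta(N^k)$. There is an $\ell_*$, independent of $L$, such that every reachable ray is reached with $\ell_*$ layers.*

**Theorem 4.4 (Gap theorem).** *For every translation-invariant family as in Definition 2.3, exactly one of the following holds.*

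- **(a)** *There are integers $k,\ell_*\ge0$ such that, for all large $L$, $d_{\rm eff}=\Theta(N^k)$ and every reachable ray is a limit of $\ell_*$-layer rays. No limit is needed if the $h^{(j)}$ have integer eigenvalues.*
- **(b)** *There is $c>0$ such that $d_{\rm eff}\ge\exp(cN^{1/(D+1)})$ for all large $L$.*

### 4.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* By translation invariance, take $B$ centered at $0$. We have $X=\sum_xa_x$, where $a$ is supported in $B$ and does not depend on $L$. Extend $|0\rangle$ to an orthonormal basis of $\mathbb C^q$. Call a product basis vector other than $\Phi_L$ a *pattern in $B$* if it equals $|0\rangle$ outside $B$. Then

$$a\Phi_L=\alpha_0\Phi_L+\sum_w\alpha_w|w\rangle,$$

where $w$ runs over the patterns in $B$.

The coefficient in $X\Phi_L$ of a pattern $u$ in $B$ is the sum of $\alpha_w$ over pairs $(w,x)$ with $w+x=u$. Since $L>8v\ell$, these pairs are the same on the torus as in $\mathbb Z^D$. So the coefficients of $P_BX\Phi_L$ do not depend on $L$.

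The vector $X\Phi_L$ is translation invariant. Every basis vector occurring in it, apart from $\Phi_L$, is a translate of a pattern in $B$. Hence statement 1 holds exactly when $P_BX\Phi_L=0$.

For statement 2, put $W=U_\ell(\theta')^{-1}U_\ell(\theta)$, and let $\Pi_x=I-|0\rangle\langle0|_x$. The statement says that $\Pi_xW\Phi_L=0$ for all $x$. By translation invariance, this is equivalent to $W^{-1}\Pi_0W\Phi_L=0$. The operator $W^{-1}\Pi_0W$ is supported in $B$ and does not depend on $L$. ∎

*Proof of Lemma 4.2.* Take $\theta$ of maximal rank. By Lemma 4.1, the vectors $P_BX_j\Phi_L$ span $r(\ell)$ dimensions for every ball $B$ of radius $2v\ell$. Center $n$ such balls on a grid of spacing $11v\ell$. They are at least $7v\ell$ apart, so Lemma 3.1 applies with $R=3v\ell$. ∎

### 4.2 Proof of Lemma 4.3

By (F1) and (F2), $Y_m(L)=Y_{m+1}(L)$. Every gate therefore maps $Y_m(L)$ into itself, so $Y_m(L)$ contains all reachable rays. If $k=0$, it is a point, $d_{\rm eff}=1$, and we are done. Assume $k\ge1$.

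**Growth rate.** Lemma 4.2 with $\ell=m$ gives $d_{\rm eff}=\Omega(N^k)$.

For the upper bound, choose generators $H_1,H_2,\dots$ greedily. Let $Z_i$ be the Zariski closure of the rays of

$$e^{-i\theta_iH_i}\cdots e^{-i\theta_1H_1}\Phi_L,\tag{4.1}$$

with $Z_0=\{[\Phi_L]\}$. If some gate does not preserve $Z_i$, take its generator as $H_{i+1}$. Then $Z_i\subsetneq Z_{i+1}\subseteq Y_m(L)$. By (F2), the process stops at some $i\le k$.

The final $Z_i$ contains all reachable rays, so the vectors (4.1) span $V$. Each generator has integer spectrum and norm $O(N)$, and hence $O(N)$ eigenspaces. Expanding each gate in spectral projectors gives $d_{\rm eff}=O(N^k)$.

**One size controls all sizes.** We claim that a circuit $g$ of any depth that fixes $[\Phi_{L_0}]$ also fixes $[\Phi_L]$. Lemma 4.1 does not give this directly, because the light cone of $g$ may wrap around the torus.

Run each circuit on both tori at once. Let $\widehat Y_\ell$ be the Zariski closure of the pairs

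$$\big([U_\ell(\theta)\Phi_{L_0}],\,[U_\ell(\theta)\Phi_L]\big).$$

For $\ell\le m+1$, the differentials of the two components have the same kernel, so $\dim\widehat Y_\ell=r(\ell)$. As before, $\widehat Y:=\widehat Y_m$ has dimension $k$ and is invariant under all gates.

By (F1), the pairs obtained from complex $m$-layer circuits include a nonempty open set $O\subseteq\widehat Y$. By statement 2 of Lemma 4.1, the first projection $\pi$ is injective on $O$. The closure $E$ of $\pi(\widehat Y\setminus O)$ has dimension less than $k$. Since $\dim Y_m(L_0)=k$, some $m$-layer circuit $W$ satisfies $[W\Phi_{L_0}]\notin E$.

Put $z=([\Phi_{L_0}],[\Phi_L])$. The points $Wz$ and $Wgz$ lie in $\widehat Y$ and have the same first component, which is outside $E$. Both therefore lie in $O$, and so they are equal. This proves the claim.

**Constant depth.** By Lemma A.1, there is an $\ell_*$ such that every circuit $g$ agrees on the torus of side $L_0$ with an $\ell_*$-layer circuit $g'$. Apply the claim to $g'^{-1}g$. It gives $[g\Phi_L]=[g'\Phi_L]$ for every $L\ge L_0$. ∎

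### 4.3 Proof of Theorem 4.4

Apply Lemma 2.4, unless the spectra are already integral. If $r(m+1)=r(m)$ for some $m$, Lemma 4.3 gives (a).

Otherwise $r(\ell)\ge\ell$ for all $\ell$. Choose $\ell=\lfloor L^{D/(D+1)}\rfloor$, so that $L\ge20v\ell$ for large $L$. In Lemma 4.2, both $\ell$ and $n$ are $\Omega(N^{1/(D+1)})$, and

$$d_{\rm eff}\ge\binom{n+\ell}{n}\ge2^{\min(n,\ell)}.$$

This is (b). The two growth rates exclude each other. ∎

Every $k\ge1$ occurs in (a). Uniform single-site rotations of $\mathbb C^{k+1}$ give $d_{\rm eff}=\binom{N+k}{k}$.

## 5 Ansätze of intermediate growth

**Theorem 5.1.** *For $D\in\{1,2\}$ there is a translation-invariant family with two generators such that, for some $c,C>0$ and all large $L$,*

$$cN^{1/(D+1)}\le\log d_{\rm eff}\le CN^{1/(D+1)}(\log N)^{D/(D+1)} .$$

### 5.1 A reversible moving counter

Consider a Turing machine on cells $1,2,\dots$ with symbols $\square,0,1,e$. The symbol $e$ marks the leading one of a binary number. The states $\mathsf S,\mathsf A,\mathsf Q,\mathsf C_\square,\mathsf C_0,\mathsf C_1,\mathsf C_e$ are *right-moving*, and $\mathsf B,\mathsf B'$ are *left-moving*.

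A rule $(s,a)\to(s',a')$ applies in state $s$ on symbol $a$. It writes $a'$, enters $s'$, and moves one cell in the direction of $s'$.

| Task | Rules |
|---|---|
| Start | $(\mathsf S,\square)\to(\mathsf Q,\square)$ |
| Add one | $(\mathsf A,1)\to(\mathsf A,0)$; $(\mathsf A,0)\to(\mathsf B,1)$; $(\mathsf A,e)\to(\mathsf Q,0)$; $(\mathsf Q,\square)\to(\mathsf B,e)$ |
| Return | $(\mathsf B,0)\to(\mathsf B,0)$; $(\mathsf B,\square)\to(\mathsf C_\square,\square)$ |
| Shift | $(\mathsf C_a,b)\to(\mathsf C_b,a)$ for $a\in\{\square,0,1\}$, $b\in\{0,1,e\}$; $(\mathsf C_e,\square)\to(\mathsf B',e)$ |
| Return | $(\mathsf B',b)\to(\mathsf B',b)$ for $b\in\{0,1\}$; $(\mathsf B',\square)\to(\mathsf A,\square)$ |

No two rules have the same left side or the same right side.

**Lemma 5.2.** *Start in state $\mathsf S$ on cell $1$ of a blank tape. The machine runs forever and never moves left of cell $1$. It is in state $\mathsf Q$ or $\mathsf C_e$ exactly when it first enters a new cell. State $\mathsf Q$ occurs exactly at the cells*

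$$x_j=2^j+j+1\qquad(j\ge0),$$

*and $x_j$ is reached after $t_j=O((j+1)2^j)$ steps.*

*Proof.* The first step enters cell $x_0=2$ in state $\mathsf Q$. After six steps, the head is in state $\mathsf A$ on cell $3$, which holds $e$.

Inductively, round $n\ge2$ begins in state $\mathsf A$ on cell $n+1$. From that cell on, the tape holds $n-1$, least significant bit first, and it is blank elsewhere. The cell holding $e$ is the rightmost cell visited so far. The round adds one, shifts the number one cell to the right, and returns, in $O(\log n)$ steps.

The head reaches a new cell only when the carry or the shift passes $e$. The carry does so exactly when $n=2^j$, and it then enters cell $n+1+j$. ∎

We call the visit to $x_j$ in state $\mathsf Q$ *checkpoint $j$*.

### 5.2 The chain

Each site holds a label (*start* or *plain*) and two tape cells (*upper* and *lower*). A cell consists of a symbol register and two *ports* (*rear* and *front*). A port is either empty or holds a machine state. The *entry* port of a right-moving state is the rear port, and its *exit* port is the front port. For a left-moving state the roles are reversed.

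**The first generator** is a sum of single-site terms. For each cell and each rule $(s,a)\to(s',a')$, it contains

$$|a';\ s'\text{ in its exit port}\rangle\langle a;\ s\text{ in its entry port}|+\text{h.c.},$$

with the other port empty in both vectors. On lower cells we omit the rule for $(\mathsf Q,\square)$.

**The second generator** moves heads between cells. A *link* from one cell to another is the operator $\sum_s|s,\text{empty}\rangle\langle\text{empty},s|+\text{h.c.}$ on the front port of the first and the rear port of the second. The term at site $y$ is controlled by the label of $y+1$.

- If $y+1$ is plain, it links upper$(y)$ to upper$(y+1)$, and lower$(y+1)$ to lower$(y)$.
- If $y+1$ is a start, it links upper$(y)$ to lower$(y)$.

These terms are diagonal in the labels and otherwise act on disjoint registers. They therefore commute.

**The input** on each site is the uniform superposition over labels, with blank cells. A start site has $\mathsf S$ in the rear port of its upper cell. All other ports are empty.

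Fix a configuration of labels. A *wire* is a start site together with the run of plain sites after it. A wire of $m$ sites carries a tape of $2m$ cells, going out along the upper cells and back along the lower ones.

The machine on this tape stops at the first checkpoint $j$ with $x_j>m$. We call $j$ the *class* of the wire. The tape is long enough, because $x_0=2$ and $x_j\le2x_{j-1}\le2m$ for $j\ge1$. Also $m\ge2^{j-1}$. So the number $n_j$ of wires of class $j$ satisfies

$$n_j\le2N/2^j.\tag{5.1}$$

Let $c_{2t}$ be the configuration after $t$ steps, with the head in its entry port. Let $c_{2t+1}$ be the result of applying the next rule, with the head still in the exit port of the same cell.

Since the rules are deterministic and injective, the first generator exchanges $c_{2t}$ with $c_{2t+1}$ for $t<t_j$, and annihilates $c_{2t_j}$. The second exchanges $c_{2t+1}$ with $c_{2t+2}$, and annihilates $c_0$. Thus a wire of class $j$ evolves in a space of dimension

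$$T_j=2t_j+1=O((j+1)2^j),$$

under two matrices that **depend only on $j$**.

### 5.3 The square lattice

We now arrange for a wire of class $j$ to use up an area of order $4^j$.

A label consists of a start bit, an incoming lattice direction, and an outgoing direction. The outgoing direction is either the incoming one or its left rotation. In the latter case the site is a *corner*.

A site $y'$ *follows* $y$ if $y'=y+\text{out}(y)$, $\text{in}(y')=\text{out}(y)$, and $y'$ is not a start. Each site has at most one follower and follows at most one site. A wire is a maximal chain beginning at a start, so the wires are disjoint self-avoiding paths.

The term of the second generator at $y$ links $y$ to its follower as before. If there is no follower, it links upper$(y)$ to lower$(y)$. For fixed labels, different terms still act on disjoint ports, so they commute. The input is defined as before.

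We let the machine check the shape of its wire. The symbol $e$ and the states $\mathsf Q,\mathsf C_e$ now carry a flag $f\in\{0,1\}$. The start rule sets $f=0$, and a rule that reads $e$ passes its flag to the new state. Each cell also has a record bit, initially $0$. The two rules used on new cells become the following.

- The rule for $(\mathsf C_e,\square)$ requires record $0$ and stores $f$ in the record. It writes $e$ with flag $1$ if the site is a corner, and with flag $f$ otherwise.
- The rule for $(\mathsf Q,\square)$ exists only for $f=0$ on the upper cell of a corner. It writes $e$ with flag $0$.

No other rule changes the record. For each label, the rules remain deterministic and injective.

The head follows the trajectory of Lemma 5.2 until it stops at a checkpoint $j$, which we again call the class. It passes checkpoint $i$ exactly when the wire has at least $x_i$ sites and its corners among sites $2,\dots,x_i$ are precisely $x_0,\dots,x_i$. The tape is long enough for the same reason as before, and the two $T_j\times T_j$ matrices are unchanged. Arbitrarily large classes occur on large tori, because a square spiral with strictly increasing arms is self-avoiding.

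**Lemma 5.3 (Packing).** *For every label configuration, $n_j\le4^5N/4^j$.*

*Proof.* This is trivial for $j<4$. Otherwise put $a=2^{j-4}$. Between its sites $x_{j-4}$ and $x_{j-1}$, a wire of class $j$ has three straight arms of prescribed lengths at least $a$, joined by left turns. It thus contains a translate of one of four fixed shapes, one for each orientation. Self-avoidance gives $a<L$.

Let $F$ be the shape whose arms run east, north and west. Its first corner shows that $F-F$ contains $\pm(s,t)$ for all integers $0\le s,t\le a$. Its second corner gives $\pm(s,-t)$. So two disjoint translates of $F$ have base points more than $a$ apart, and at most $N/a^2$ disjoint translates fit on the torus. Sum over the four orientations. ∎

### 5.4 Proof of Theorem 5.1

**Lower bound.** Each gate changes the index of $c_t$ by at most one. After $\ell$ layers, every wire is therefore supported on indices $t\le2\ell$. On the other hand, alternating gates of angle $\pi/2$ carry $c_0$ to $c_{2t_j}$, up to phase. Since $j$ can be arbitrarily large, alternative (a) of Theorem 4.4 fails. So (b) holds.

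**Upper bound.** Write $\Phi=\sum_\lambda\alpha_\lambda\Phi_\lambda$, summing over label configurations. Labels are conserved, different wires evolve independently, and both generators vanish on sites outside the wires.

Let $\mathbf n(\lambda)=(n_j)_j$, and let $\iota_\lambda$ embed $\bigotimes_j(\mathbb C^{T_j})^{\otimes n_j}$ into the sector $\lambda$ through the clock states of its wires. For each circuit $U$ there are vectors $\psi_j\in\mathbb C^{T_j}$, independent of $\lambda$, such that

$$U\Phi=\sum_{\mathbf n}\Big(\sum_{\lambda:\,\mathbf n(\lambda)=\mathbf n}\alpha_\lambda\iota_\lambda\Big)\bigotimes_j\psi_j^{\otimes n_j}.$$

The linear map in parentheses does not depend on $U$. Its argument lies in $\bigotimes_j\operatorname{Sym}^{n_j}(\mathbb C^{T_j})$. By (5.1) and Lemma 5.3, $n_j\le\nu_j:=\lfloor4^5N2^{-Dj}\rfloor$. Hence

$$d_{\rm eff}\le\prod_j\sum_{n=0}^{\nu_j}\binom{n+T_j-1}{n}=\prod_j\binom{\nu_j+T_j}{T_j}.\tag{5.2}$$

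Only $j=O(\log N)$ contribute. Define $j_*\in\mathbb R$ and $\mu$ by

$$2^{(D+1)j_*}=\frac{N}{\log N},\qquad \mu=N^{1/(D+1)}(\log N)^{D/(D+1)}.$$

With $u=j-j_*$, we have $T_j=O(\mu2^u)$ and $\nu_j=O(\mu2^{-Du})$.

Now use $\log\binom{a+b}{a}\le5a^{3/4}b^{1/4}$ (Lemma A.2). Take $a=T_j$ when $u\le0$, and $a=\nu_j$ when $u>0$. Since $D\le2$, the logarithm of the $j$th factor in (5.2) is $O(\mu2^{-|u|/4})$. Summing over $j$ gives $O(\mu)$. ∎

**Remark.** For $D\ge3$, place the chain example on every line parallel to one axis. Then $2^j\le2L$, so $\sum_jT_j=O(L\log L)$. Using $\nu_j=N$ in (5.2) gives $\log d_{\rm eff}=O(N^{1/D}\log^2N)$. This family satisfies (b), so the exponent in (b) cannot exceed $1/D$.

## 6 A lower bound on over-parameterization

Let $G$ be the closure of the group generated by the gates, and let $H$ be one of the generators. The *partially-trainable ansatz* of [1] is

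$$\widetilde U(\theta)=W_pe^{-i\theta_pH}\cdots W_1e^{-i\theta_1H}W_0,$$

where the $W_i$ are independent and Haar distributed on $G$. The ansatz-dependent bound of [1] assumes that $G$ acts on $V$ as $SU(V)$. We need only transitivity on rays.

**Corollary 6.1.** *Consider a translation-invariant family. Suppose that, for infinitely many $L$, $d_{\rm eff}\ge2$ and $G$ is transitive on the rays of $V$. There is $c>0$ such that, for all large such $L$:*

1. *$d_{\rm eff}\ge\exp(cN^{1/(D+1)})$.*
2. *For every fixed unit vector $\Psi^\star\in V$ and every $1\le p\le c\,d_{\rm eff}/\log d_{\rm eff}$,*

$$\Pr\Big[\sup_\theta|\langle\Psi^\star|\widetilde U(\theta)|\Phi\rangle|^2>\tfrac12\Big]\le e^{-c\,d_{\rm eff}} .$$

*Proof.* Suppose the rank saturates at $k$ as in Lemma 4.3. By transitivity, $Y_m(L)$ contains all rays of $V$, so $d_{\rm eff}-1\le k$. If $k=0$, this contradicts $d_{\rm eff}\ge2$. If $k\ge1$, it contradicts $d_{\rm eff}=\Theta(N^k)$. So alternative (b) holds.

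For the second claim, use Lemma 2.4 to enlarge each trained rotation to $s=O(1)$ periodic rotations. The output is $O(N)$-Lipschitz in each of the $sp$ angles. A grid of $(CNp)^{sp}$ points therefore approximates every output within $1/5$.

At each grid point the output ray is uniform in $V$, because $W_p$ is Haar distributed and $G$ is transitive. Its overlap with $\Psi^\star$ has modulus at least $1/2$ with probability $(3/4)^{d_{\rm eff}-1}$. If this happens at no grid point, every fidelity is at most $(7/10)^2<1/2$.

By the first claim, $\log(CNp)=O(\log d_{\rm eff})$. A union bound finishes the proof for small enough $c$. ∎

## Appendix A Technical lemmas

*Proof of Lemma 2.4.* Write $H=\sum_ah_a$. The eigenvalues of its terms generate a free abelian subgroup of $\mathbb R$. Choose a basis $\omega_1,\dots,\omega_s$, and write each eigenvalue as $\lambda=\sum_bf_b(\lambda)\omega_b$ with $f_b(\lambda)\in\mathbb Z$.

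Put $G_b=\sum_af_b(h_a)$. All these terms commute, and $H=\sum_b\omega_bG_b$. The $\omega_b$ are rationally independent, so Kronecker's theorem gives the density claim. Invariance of a subspace and bounds on supports both pass to limits. For a translation-invariant family, the functions $f_b$ do not depend on $L$. ∎

**Lemma A.1.** *Fix finitely many Hermitian matrices with integer spectra. There is an $\ell_*$ such that every product of their gates equals a product of $\ell_*$ layers.*

*Proof.* The gates generate a connected Lie subgroup $\Gamma$ of a unitary group. Its Lie algebra is a direct sum of its center and a compact semisimple algebra, so $[\Gamma,\Gamma]$ is compact. The gates of each generator form a compact group, and $\Gamma$ is the product of $[\Gamma,\Gamma]$ with these groups. Hence $\Gamma$ is compact (see also [5, Theorem IV.1]).

The compact sets of $\ell$-layer products exhaust $\Gamma$. By Baire's theorem, one of them has nonempty interior in $\Gamma$, so finitely many of its translates cover $\Gamma$. Each translating element is itself a product of finitely many layers. ∎

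**Lemma A.2.** *For integers $a,b\ge0$, $\log\binom{a+b}{a}\le5a^{3/4}b^{1/4}$.*

*Proof.* The case $ab=0$ is trivial. For $1\le a\le b$, combine $\binom{a+b}{a}\le(e(1+b/a))^a$ with $\log(1+x)\le4x^{1/4}$. For $a>b$, exchange $a$ and $b$ and use $b^{3/4}a^{1/4}\le a^{3/4}b^{1/4}$. ∎
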